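# Restricted Trees and Edge Elimination for the Euclidean Bottleneck Steiner Tree Problem in $\mathbb{R}^d$: a Threshold at $\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Euclidean bottleneck Steiner tree problem (EBSTP), $p$ terminals in $\mathbb{R}^d$ must be connected through at most $k$ Steiner points so that the longest edge is as short as possible. Exact formulations keep a candidate edge between every terminal and every Steiner point. We ask what it costs to eliminate all but a number of these edges that depends on $k$ alone, and show that the threshold is a factor $\sqrt2$ in the objective. Our main result is structural. Limiting every full component to $r$ terminals, with no extra Steiner point, raises the optimal value by a worst-case factor of $\sqrt2+\Theta(1/r)$ over all dimensions, whereas for the additive objective this factor tends to $1$. Consequently, for fixed $\varepsilon>0$ and at a loss of $\sqrt2+\varepsilon$, the terminals adjacent to Steiner points can be confined in polynomial time to a set of size $k^{O(1/\varepsilon)}$, and the problem can be solved in time $2^{O(k/\varepsilon)}$ times a polynomial. Under standard complexity assumptions, both exponents have the best possible order, and at the factor $\sqrt2$ no function of $k$ suffices for either task.

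## 1 Introduction

A Steiner tree splits at its terminals into *full components*, and it is *$r$-restricted* if each of them contains at most $r$ terminals. When the objective is total length, this restriction costs a factor of at most $1+1/\lfloor\log_2 r\rfloor$ [Du and Zhang, 1992; Borchers and Du, 1997]. Most approximation algorithms for the additive problem start from this fact. Its proof duplicates Steiner points, so it does not apply to the bottleneck problem, where their number is a hard budget.

Our question comes from the mixed-integer conic formulations of Braun, Fampa, Maculan and Pinto [2026] for the *Euclidean bottleneck Steiner tree problem (EBSTP)* in $\mathbb{R}^d$. They reduce the terminal–terminal candidate edges to a minimum spanning tree. Their Challenges C3 and C4 note that no such reduction is available for the $pk$ terminal–Steiner edges. We ask: *if preprocessing may keep only a number of these edges that is independent of $p$ and $d$, how much must the optimal value increase?*

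Earlier approximation results concern mostly the plane. Wang and Du [2002] proved that ratios below $\sqrt2$ are NP-hard there, and obtained ratio $2$ by subdividing a minimum spanning tree. Wang and Li [2002] and Du, Wang and Xu [2001] used $3$-restricted trees to reach $1.866+\varepsilon$ and $\sqrt3+\varepsilon$. Li, Zhu and Ma [2004] reached $\sqrt2+\varepsilon$ when Steiner points may not be adjacent. Bandyapadhyay et al. [2024] solved the planar problem exactly in time $k^{O(k)}p^{O(1)}$. In metric graphs the threshold for polynomial time is $2$ [Abu-Affash, Carmi and Katz, 2011]. When $d$ is part of the input, we know of no published ratio below $2$ in time fixed-parameter tractable in $k$.

The closest structural result is due to Cohen and Nutov [2013]. They keep the edge lengths fixed and obtain restricted trees with $(1+\varepsilon)k$ Steiner points, with a component size that depends on the dimension. For the additive problem in graphs, Lokshtanov et al. [2017] turned restricted trees into approximate preprocessing, and Dvořák et al. [2021] achieved loss $1+\varepsilon$ with the number of Steiner vertices as the parameter.

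We prove three results.

- The worst-case loss from using $r$-restricted trees with the same budget is $\sqrt2+\Theta(1/r)$ (Theorem 4.1 and Corollary 4.2). Even in $\mathbb{R}^3$ it does not tend to $1$ (Proposition 3.2).
- At a loss of $\sqrt2+\varepsilon$, all but $k^{O(1/\varepsilon)}$ Steiner-incident edges can be eliminated in polynomial time, and a tree can be found in time $2^{O(k/\varepsilon)}$ times a polynomial. The dimension is part of the input (Theorem 5.1).
- Under standard assumptions, the factor $\sqrt2$ and the orders of both exponents cannot be improved (Theorem 6.2).

Section 2 collects definitions and tools. Sections 3 and 4 prove the lower and upper bounds for restricted trees. Section 5 gives the algorithms, Section 6 the matching hardness results, and Section 7 the remaining questions.

**Notation and symbols.**

| Symbol | Description |
|---|---|
| $P$, $p$ | set of terminals in $\mathbb{R}^d$ and its size, $p\ge2$ |
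| $k$ | Steiner budget, $k\ge1$ |
| $e_1\ge\dots\ge e_{p-1}$ | edge lengths of a minimum spanning tree of $P$ |
| $L^\star_{\le k}$ | optimal value of the EBSTP |
| $L^{r}_{\le k}$ | optimal value over $r$-restricted trees |
| $\lambda_m$ | $\sqrt{2+2/m}$, for an integer $m\ge1$ |
| $\alpha$ | $\sqrt2-1$ |

## 2 Problem definition and basic properties

A *network* on a finite set $X\subset\mathbb{R}^d$ is a finite tree whose nodes are the points of $X$, called terminals, and some Steiner nodes placed in $\mathbb{R}^d$. A Steiner node may share its position with another node, and we use the same letter for a node and its position. A *$\lambda$-network* has all edges of Euclidean length at most $\lambda$. Thus $L^\star_{\le k}$ is the least $\lambda$ for which $P$ has a $\lambda$-network with at most $k$ Steiner nodes.

A *full component* is either an edge between two terminals, or a maximal connected set of Steiner nodes together with its incident edges. Its terminals are leaves of it. A network is *$r$-restricted* if every full component has at most $r$ terminals. We define

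$$\rho_r:=\sup\; L^{r}_{\le k}/L^\star_{\le k},$$

where the supremum is over all $d$, $P$ and $k$.

**Lemma 2.1.** *Suppose that $X_1,\dots,X_h$ are the hyperedges of a connected hypergraph on $X$, and that each $X_i$ has an $r$-restricted $\lambda$-network with $k_i$ Steiner nodes. Then $X$ has one with $\sum_i k_i$ Steiner nodes.*

*Proof.* Take the union of the networks, keeping their Steiner nodes distinct, and choose a spanning tree. Each of its full components lies in a full component of one of the given networks. ∎

The next lemma is the classical simplex bound [Rankin, 1955].

**Lemma 2.2.** *Among any $m+1$ points in a ball of radius $R$, two are at distance at most $\lambda_mR$.*

*Proof.* With the center at the origin, $\sum_{i<j}\|x_i-x_j\|^2\le(m+1)\sum_i\|x_i\|^2\le(m+1)^2R^2$. The sum has $m(m+1)/2$ terms. ∎

The *$\Lambda$-clusters* are the components of the graph that joins terminals at distance at most $\Lambda$.

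**Proposition 2.3.** *We have $e_1/(k+1)\le L^\star_{\le k}\le e_1$. If $\Lambda\ge\lambda_mL^\star_{\le k}$, there are at most $mk$ $\Lambda$-clusters.*

*Proof.* The minimum spanning tree gives the upper bound. Deleting its longest edge splits $P$ into two sets at distance $e_1$. Some full component of an optimal network meets both sets, and it joins them by a path of at most $k+1$ edges.

If there are two or more clusters, each contains a terminal adjacent to a Steiner node of the optimal network. By Lemma 2.2, a Steiner node is adjacent to at most $m$ clusters. ∎

The second statement says that $L^\star_{\le k}\ge e_{mk}/\lambda_m$ whenever $mk<p$. The case $m=1$ is the clustering bound of Braun et al. [2026].

We use the additive theorem in the following form, which is its specialization to the metric of a tree with unit edge lengths.

**Theorem 2.4** [Du and Zhang, 1992; Borchers and Du, 1997]. *Let $K$ be a tree with $W$ edges, let $R$ be a set of at least two leaves of $K$, and let $q\ge1$ be an integer. There is a connected hypergraph on $R$ with hyperedges $R_1,\dots,R_h$, $2\le|R_i|\le2^q$, such that the minimal subtrees $K_i$ of $K$ containing $R_i$ have at most $(1+1/q)W$ edges in total.*

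## 3 Structural differences between bottleneck and additive restricted trees

For the bottleneck objective, large components cannot be avoided at a small cost.

**Proposition 3.1.** *For $r\ge3$, we have $\rho_r\ge\lambda_{r-1}$.*

*Proof.* Let $P$ consist of $2r$ orthonormal vectors and let $k=2$. Split $P$ into two halves. Join each half to its centroid, and join the two centroids. The edge lengths are $\sqrt{1-1/r}$ and $\sqrt{2/r}$, so $L^\star_{\le2}\le\sqrt{1-1/r}$.

An $r$-restricted network with at most two Steiner nodes and no terminal–terminal edge spans at most $2r-1$ terminals. Hence $L^r_{\le2}\ge\sqrt2$. ∎

This example needs growing dimension, but a gap persists in $\mathbb{R}^3$.

**Proposition 3.2.** *For every $r\ge 2$ there is an instance in $\mathbb{R}^3$ with $L^r_{\le k}>1.07\,L^\star_{\le k}$.*

*Proof.* Let $k=p>r$ and $\cos\theta=-4/5$. Place the terminals at $(i,\cos i\theta,\sin i\theta)$ for $i=1,\dots,p$. Steiner nodes at $(i,0,0)$ show that $L^\star_{\le k}\le1$.

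The squared distance between two terminals is $4.6$, $5.44$, or at least $9$. In a network with all edges shorter than $\sqrt{4.6}/2$, no two terminals are therefore adjacent or have a common neighbor. As $k=p$, every terminal is then a leaf, so the network is a single full component. Hence $L^r_{\le k}\ge\sqrt{4.6}/2>1.07$. ∎

## 4 Restricted trees with the same Steiner budget

**Theorem 4.1.** *There is an absolute integer constant $C$ such that, for all $d,m\ge1$, a set $X\subset\mathbb{R}^d$ that has a $1$-network with $k$ Steiner nodes has a $Cm$-restricted $\lambda_m$-network with at most $k$ Steiner nodes.*

By scaling and Proposition 3.1, this determines the limit of $\rho_r$ and its rate of convergence.

**Corollary 4.2.** *For $r\ge C$, we have $\lambda_{r-1}\le\rho_r\le\lambda_{\lfloor r/C\rfloor}$. In particular, $\rho_r=\sqrt2+\Theta(1/r)$.*

The proof considers a lowest subtree that can be cut off and attached to a nearby terminal with no extra Steiner node. Inside it, the Steiner nodes adjacent to terminals occur only in shallow groups with $O(m)$ terminals each. A fixed fraction of the other Steiner nodes can be saved, and these savings pay for the duplications in Theorem 2.4.

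### 4.1 A minimal counterexample

Fix $m$ and write $\lambda:=\lambda_m>\sqrt2$. The constant $C\ge2$ is chosen in Section 4.5, and no earlier constant depends on it. Let $\sigma(X)$ be the least number of Steiner nodes in a $Cm$-restricted $\lambda$-network on $X$.

Suppose that some $1$-network $T$ on $X$ has $k<\sigma(X)$ Steiner nodes. A network without Steiner nodes is $2$-restricted, so $T$ can be rooted at a Steiner node. Choose $X$, $T$ and the root to minimize first $|X|$, then $k$, and then the sum of the depths of all nodes. This choice has three consequences.

- **(N1)** *The leaves of $T$ are exactly the terminals.* A Steiner leaf could be deleted. At an internal terminal we could split $T$ into two networks with fewer terminals and apply Lemma 2.1.
- **(N2)** *Any two terminals are more than $\lambda$ apart.* Otherwise we could delete one, use minimality, and join it to the other. Hence a Steiner node $s$ has at most $m$ terminal children, and any two of them satisfy $(t-s)\cdot(t'-s)<0$.
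- **(N3)** *No node is within distance $1$ of its grandparent.* Otherwise attaching it to its grandparent would reduce the sum of the depths.

For a Steiner node $s$, let $T_s$ be its subtree, $X_s$ the set of terminals of $T_s$, and $w(s)$ the number of Steiner nodes of $T_s$. Call $s$ *loaded* if it has a terminal child and *empty* otherwise.

A *target* of $s$ is a terminal outside $T_s$ that is at most three edges from $s$ in $T$. Call $s$ *detachable* if, for some target $t$, the set $X_s\cup\{t\}$ has a $\lambda$-network with at most $w(s)$ Steiner nodes. This network need not be restricted.

Let $v$ be a detachable node of maximum depth, or the root if there is none. Then **no proper descendant of $v$ is detachable**.

**Lemma 4.3.** *Let $y$ be within $2\alpha$ of a Steiner node $s$ and within $\sqrt2$ of every terminal child of $s$. Move $s$ to $y$ and translate its Steiner children by $(y-s)/2$. Then all edges of $T_s$ have length at most $\sqrt2$. In particular, $s$ is detachable if $y$ is within $\lambda$ of a target.*

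*Proof.* The edges from $s$ to terminals are covered by the hypothesis. For every other edge, the displacements of its two ends differ by at most $\alpha$, and $1+\alpha=\sqrt2$. ∎

A move of length at most $\alpha$ always satisfies the hypothesis. So for every Steiner node $s\ne v$ of $T_v$ and every target $t$ of $s$,

$$\|s-t\|^2>(\sqrt2+\alpha)^2=9-4\sqrt2>3.34. \tag{1}$$

We also use the parallelogram law for the reflection $2g-t$ of a point $t$ through a point $g$:

$$\|x-(2g-t)\|^2+\|x-t\|^2=2\|x-g\|^2+2\|t-g\|^2. \tag{2}$$

### 4.2 Loaded nodes

**Lemma 4.4.** *Let $g$ be a loaded node of $T_v$ with a Steiner child $s$. Then $s$ is loaded, $g$ has exactly one terminal child $t$, and $\|s-(2g-t)\|<2\alpha$.*

*Proof.* Every terminal child $t$ of $g$ is a target of $s$ with $\|s-t\|\le2$. If $s$ were empty, moving it toward $t$ by $2-\sqrt2<2\alpha$ would show that it is detachable. Moreover, (1) and (2) give

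$$\|s-(2g-t)\|^2<4\sqrt2-5<12-8\sqrt2=(2\alpha)^2.$$

Suppose that $g$ has two terminal children $t_1,t_2$. Take $s$ as the origin and put $u_i:=t_i-g$. By (N2), $\|u_1+u_2\|\le\sqrt2$, so

$$\|t_1\|^2+\|t_2\|^2=2\|g\|^2+2g\cdot(u_1+u_2)+\|u_1\|^2+\|u_2\|^2\le4+2\sqrt2 .$$

Put $a_i:=\|t_i\|-\sqrt2$. Then $0<a_i\le2-\sqrt2$, using (1), and

$$\tfrac12(a_1+a_2)\le\sqrt{2+\sqrt2}-\sqrt2<0.434 .$$

The point $y_i:=a_it_i/\|t_i\|$ is within $2\alpha$ of $s$ and at distance $\sqrt2$ from $t_i$. As $s$ is not detachable, it has a terminal child $x_i$ with $\|x_i-y_i\|^2>2$. Expanding and using $\|x_i\|\le1$, we get

$$-x_i\cdot t_i>F(a_i),\qquad F(a):=\frac{(a+\sqrt2)(1-a^2)}{2a}=\frac{1-a^2}{2}+\frac{a^{-1}-a}{\sqrt2}.$$

On $(0,1)$ the function $F$ is decreasing, and it is convex because $F''(a)=\sqrt2\,a^{-3}-1$. Hence

$$-x_1\cdot t_1-x_2\cdot t_2>2F(0.434)>3.45. \tag{3}$$

If $x_1=x_2$, the left side of (3) is at most $\|2g+u_1+u_2\|\le2+\sqrt2$. If $x_1\ne x_2$, then $\|x_1+x_2\|\le\sqrt2$ by (N2), and the left side equals

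$$-(x_1+x_2)\cdot g-x_1\cdot u_1-x_2\cdot u_2\le\sqrt2+2.$$

Both cases contradict (3), as $2+\sqrt2<3.42$. ∎

**Lemma 4.5.** *No descending path of four Steiner nodes in $T_v$ starts at a loaded node.*

*Proof.* Let $s_3,s_2,s_1,s_0$ be such a path. By Lemma 4.4, for $i=1,2,3$ the node $s_i$ has exactly one terminal child $t_i$.

We claim that $\|t_i-t_{i+1}\|>2\sqrt2$ for $i=1,2$. Take a planar triangle $A_0A_1A_2$ with $|A_0A_1|=1$, $|A_0A_2|=2$ and $|A_1A_2|=2\sqrt2$. The midpoint of $A_1A_2$ is at distance $1/\sqrt2$ from $A_0$.

If the claim fails, the map sending $A_0,A_1,A_2$ to $s_i,t_i,t_{i+1}$ is nonexpansive. By the theorem of Kirszbraun [1934], it extends to a nonexpansive map from the plane to $\mathbb{R}^d$. The image of the midpoint is within $\sqrt2$ of $t_i$ and $t_{i+1}$, and within $1/\sqrt2<2\alpha$ of $s_i$. Then $s_i$ is detachable by Lemma 4.3. This contradiction proves the claim.

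Now let $y:=2s_2-t_2$. For $x\in\{t_1,t_3\}$ we have $\|x-s_2\|\le2$, so (2) gives $\|x-y\|^2<10-8=2$. Also $\|s_1-y\|<2\alpha$ by Lemma 4.4. As $t_3$ is a target of $s_1$, the node $s_1$ is detachable, a contradiction. ∎

### 4.3 The number of loaded siblings

The following geometric lemma does not involve $m$.

**Lemma 4.6.** *For every $D\ge1$ there is an integer $N(D)$ with the following property in every dimension. Let $N\ge N(D)$, and let $s_1,\dots,s_N$ be within distance $1$ of a point $z$. Let $Y_i$ be a set of at most $D$ points within distance $1$ of $s_i$, containing a point $t_i$ with $\|t_i-z\|\le1.995$. Then for some $i\ne j$ the set $Y_i\cup\{t_j\}$ lies in a ball of radius $\sqrt2$.*

*Proof.* Suppose that there are counterexamples with arbitrarily large $N$. Take $z=0$, and list each $Y_i$ as $D$ points, starting with $t_i$ and allowing repetitions. All inner products are bounded, so along a diagonal subsequence of the counterexamples each of them converges. The limits form a positive semidefinite kernel. They are therefore realized by an infinite sequence $(s_i,Y_i,t_i)_{i\ge1}$ in a Hilbert space, which satisfies the same distance bounds.

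It suffices to find $i<j$ and a point $y$ at distance strictly less than $\sqrt2$ from all of $Y_i\cup\{t_j\}$. Indeed, after an orthogonal projection, $y$ is a linear combination of these finitely many points. The strict inequalities depend continuously on their inner products, so the same combination works in one of the counterexamples.

Pass to a subsequence on which $s_i\to\bar s$ and $t_i\to\bar t$ weakly, $\|s_i-\bar s\|\to\xi$, and $\|t_i-\bar t\|\to\zeta$. If $x_i\to0$ weakly and $a$ is fixed, then $\|a+x_i\|^2=\|a\|^2+\|x_i\|^2+o(1)$. Applying this to $s_i$, $t_i$ and $s_i-t_i$ gives

$$\xi\le1,\qquad\zeta\le1.995,\qquad\|\bar s-\bar t\|^2+(\zeta-\xi)^2\le1 .$$

With $\kappa:=\max\{\zeta-1,0\}\le0.995$, it follows that $\|\bar s-\bar t\|^2\le1-\kappa^2$.

Let $\delta:=10^{-3}$ and $\tau:=0.9975\,\delta$. As $\zeta\le1+\kappa$, there is $\theta\in[0,1]$ with $\theta\zeta\le1-\delta$ and $(1-\theta)\zeta\le\kappa+\delta$. Define

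$$y_{ij}:=s_i-\tau(s_i-\bar s)+\theta(t_j-\bar t).$$

Then

$$\limsup_{i\to\infty}\,\lim_{j\to\infty}\,\max_{x\in Y_i}\|y_{ij}-x\|^2\le(1+\tau)^2+(1-\delta)^2 .$$

Since $y_{ij}-t_j=(\bar s-\bar t)+(1-\tau)(s_i-\bar s)-(1-\theta)(t_j-\bar t)$, we also have

$$\lim_{i\to\infty}\,\lim_{j\to\infty}\|y_{ij}-t_j\|^2\le1-\kappa^2+(1-\tau)^2+(\kappa+\delta)^2 .$$

Both right sides are at most $2-0.005\,\delta+2\delta^2<2$. Choose $i$ large, and then $j$ large. ∎

The *bundle* of an empty node $u$ consists of the subtrees of its loaded children and the edges that join them to $u$.

**Proposition 4.7.** *There is an absolute integer constant $C_1$ such that, in $T_v$, the subtree of every loaded node and the bundle of every empty node contain at most $C_1m$ terminals.*

*Proof.* Call a Steiner node *heavy* if it has at least $100$ terminal children. We first establish two bounds on the Steiner children of a node of $T_v$.

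*(i) At most $100$ of them are heavy.* Otherwise Lemma 2.2 gives two heavy siblings with $\|s-s'\|^2\le2.02$. Let $t$ range over the terminal children of $s'$, which are targets of $s$. The vectors $t-s'$ have pairwise negative inner products, so their mean has norm at most $1/10$. The mean of $\|t-s\|^2$ is thus at most $2.02+\frac15\sqrt{2.02}+1<3.31$, contradicting (1).

*(ii) For any point $z$, fewer than $N(D)$ of them lie within $1$ of $z$, have at most $D$ children, and have a terminal child within $1.995$ of $z$.* Otherwise apply Lemma 4.6, with $Y_i$ the set of children of $s_i$. Moving $s_i$ to the center of the ball and joining it to the target $t_j$ shows that $s_i$ is detachable.

Let the *height* of a loaded node be the largest number of edges on a descending path of Steiner nodes from it. By Lemma 4.5 the height is at most $2$. Put $D_0:=100$ and $D_{h+1}:=\max\{D_h,\,101+N(D_h)\}$. We claim that a non-heavy loaded node $g$ of height $h$ has at most $D_h$ children.

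This is clear for $h=0$. For $h\ge1$, Lemma 4.4 shows that $g$ has one terminal child $t$, and that its Steiner children are loaded and lie within $2\alpha<0.83$ of $z:=2g-t$. Their terminal children lie within $1.83$ of $z$. The claim now follows from (i), (ii) and induction.

Heavy nodes have no Steiner children, by Lemma 4.4. Hence the subtree of a loaded node has at most $C_0:=1+D_2+D_2^2$ Steiner nodes, and at most $C_0m$ terminals.

Now let $u$ be empty. By (i), and by (ii) with $z=u$, at most $100+N(D_2)$ of its loaded children are heavy or have a terminal child within $1.995$ of $u$. Let $s$ be any other loaded child. By (2), each terminal child $t$ of $s$ satisfies

$$\|u-(2s-t)\|^2<4-1.995^2<0.15^2 .$$

Two such terminals would be within $0.3$ of each other, against (N2). By Lemma 4.4, a Steiner child of $s$ would be within $0.83+0.15<1$ of its grandparent $u$, against (N3). So the only child of $s$ is a terminal.

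There are at most $m$ such nodes $s$. Otherwise, by Lemma 2.2, two of their terminals are within $2\lambda$ of each other, and moving the parent of one to their midpoint shows that this parent is detachable. We can therefore take $C_1:=(100+N(D_2))C_0+1$. ∎

### 4.4 Empty nodes

If $v$ is detachable, let $t^*$ be a target that witnesses this. Let $T^+$ be $T_v$ together with the path of $T$ from $v$ to $t^*$, and put $X^+:=X_v\cup\{t^*\}$. If $v$ is the root, put $T^+:=T$ and $X^+:=X$. In both cases $T^+$ is a $1$-network on $X^+$ with at most $w(v)+2$ Steiner nodes.

Suppose that $v$ is empty. By Lemma 4.4, the empty nodes of $T_v$ form a subtree $E$ containing $v$. Let $n$ be the number of its nodes.

**Lemma 4.8.** *The network $T^+$ can be turned into a $\sqrt2$-network $T'$ by moving Steiner nodes and identifying at least $(n-1)/20$ disjoint pairs of nodes of $E$. Each pair consists of two siblings or of a parent and its child.*

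*Proof.* We define an operation at a node $u\in E$ with $\nu(u)\ge1$ empty children. Children are always moved as in Lemma 4.3.

If $\nu(u)\le3$, choose an empty child $u'$. Move both $u$ and $u'$ to $u+\frac13(u'-u)$ and identify them. The node $u$ moves by at most $\frac13<\alpha$, and $u'$ by at most $\frac23<2\alpha$.

If $\nu(u)\ge4$, use Lemma 2.2 to pair empty children at distance at most $\lambda_3$ until at most three are left. Move each pair to its midpoint and identify it. Each node moves by at most $\sqrt{2/3}<2\alpha$, and the midpoint is within $1$ of $u$.

In both cases at least $\nu(u)/5$ pairs are identified and all edges have length at most $\sqrt2$. After loops and parallel copies of edges are removed, the result is a tree.

The operation moves only $u$, its children and its grandchildren. Operations at nodes whose depths are congruent modulo $4$ therefore affect disjoint sets of edges, and can be performed together. As $\sum_u\nu(u)=n-1$, one of the four residue classes gives the stated number of pairs. ∎

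### 4.5 Proof of Theorem 4.1

Let $C:=2^{100}C_1$. We show that

$$\sigma(X^+)\le w(v). \tag{4}$$

If $|X^+|\le Cm$, every network on $X^+$ is $Cm$-restricted. Then (4) follows from the detachability of $v$, or from $T$ itself if $v$ is the root.

Otherwise, by Proposition 4.7, $v$ is empty and more than $104$ nodes of $E$ have a nonempty bundle. In particular $n>104$. As in Cohen and Nutov [2013], we decompose a skeleton and then restore the omitted terminals.

For each $u\in E$ with a nonempty bundle, choose a loaded child $s_u$ and a terminal child $t_u$ of $s_u$. Let $K$ be the subtree of $T'$ formed by the images of $E$, of the paths $u,s_u,t_u$, and of the path to $t^*$ if there is one. It has $W\le3n+2$ edges. Apply Theorem 2.4 with $q=100$ to the set $R$ of terminals of $K$.

The subtree $K_i$ has as many Steiner nodes as it has edges, minus $|R_i|-1$. Connectivity of the hypergraph gives $\sum_i(|R_i|-1)\ge|R|-1$. So the $K_i$ together have at most $W/100$ more Steiner nodes than $K$, counted with multiplicity.

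In $K$ the node $s_u$ has degree two, so every $K_i$ that contains $t_u$ also contains $s_u$ and the image of $u$. Attach the rest of the bundle of $u$, positioned as in $T'$, to one such $K_i$.

The enlarged subtrees are $\sqrt2$-networks with at most $2^{100}C_1m=Cm$ terminals each, and their terminal sets form a connected hypergraph on $X^+$. By Lemma 4.8, their total number of Steiner nodes is at most

$$w(v)+2-\frac{n-1}{20}+\frac{3n+2}{100}=w(v)+\frac{207-2n}{100}\le w(v).$$

Lemma 2.1 now gives (4).

If $v$ is the root, (4) contradicts $\sigma(X)>k$. Otherwise, deleting $T_v$ from $T$ leaves a $1$-network on $X\setminus X_v$, so minimality gives $\sigma(X\setminus X_v)\le k-w(v)$. The sets $X\setminus X_v$ and $X^+$ share $t^*$. Lemma 2.1 and (4) then give $\sigma(X)\le k$, again a contradiction. ∎

## 5 Elimination of Steiner-incident edges

From now on the coordinates are rational. We write $|I|$ for the encoding length of the instance, with $k$ in unary.

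A set $Q\subseteq P$ is a *$\mu$-selection* if $P$ has a $\mu L^\star_{\le k}$-network with at most $k$ Steiner nodes in which no terminal outside $Q$ is adjacent to a Steiner node. The construction below follows the marking idea of Lokshtanov et al. [2017], with Theorem 4.1 in place of the additive theorem.

**Theorem 5.1.** *Fix a rational $\varepsilon\in(0,1]$. Up to factors that depend only on $\varepsilon$:*

1. *a $(\sqrt2+\varepsilon)$-selection of size $k^{O(1/\varepsilon)}$ can be computed in time $|I|^{O(1/\varepsilon)}$;*
2. *a $(\sqrt2+\varepsilon)L^\star_{\le k}$-network with at most $k$ Steiner nodes can be computed in time $2^{\lceil2/\varepsilon\rceil k}\,|I|^{O(1/\varepsilon)}$.*

*Proof.* Let $m:=\lceil2/\varepsilon\rceil$ and $r:=Cm$. The *trial values* are the numbers $2e_1(1+\varepsilon/4)^{-j}$, $j=0,1,\dots$, that are at least $e_1/(k+1)$. There are $O(\varepsilon^{-1}\log(k+1))$ of them, and their squares are rational. By Proposition 2.3 and $\lambda_m\le\sqrt2(1+\varepsilon/4)$, some trial value $\Lambda^*$ satisfies

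$$\lambda_mL^\star_{\le k}\le\Lambda^*\le\sqrt2\,(1+\varepsilon/4)^2L^\star_{\le k}\le(\sqrt2+0.8\,\varepsilon)L^\star_{\le k}.$$

Discard the trial values with more than $mk$ clusters. By Proposition 2.3, $\Lambda^*$ is kept.

*(a) Small networks.* Take a remaining trial value $\Lambda$ and a set $A$ of between $2$ and $r$ of its clusters. Consider the $\Lambda$-networks with at most $k$ Steiner nodes whose terminal set consists of one point from each cluster of $A$. Store one with the fewest Steiner nodes, and let $\operatorname{cost}(A)$ be that number. If there is none, put $\operatorname{cost}(A):=\infty$.

To compute these networks, enumerate the choices of terminals, of which there are at most $p^r$. We may assume that there are no Steiner leaves. Suppressing the Steiner nodes of degree two then leaves at most $r-2$ Steiner nodes and $2r-3$ edges. Enumerate these topologies, and the number $b\le k$ of suppressed nodes on each edge. Such an edge is realizable exactly when its length is at most $(b+1)\Lambda$.

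Projection onto a closed convex set is nonexpansive, so the Steiner nodes can be taken to be convex combinations of the chosen terminals. Feasibility is thus a system of $O(r^2)$ constraints of degree at most two in at most $r^2$ real unknowns, whatever the dimension. With the number of unknowns fixed, such a system can be decided, and a solution approximated, in polynomial time [Basu, Pollack and Roy, 2006, Chapter 13]. The degree of that polynomial in the bit length does not depend on $r$.

*(b) Combining them.* Call a family of sets $A$ *feasible* if it is a connected hypergraph on all the $\Lambda$-clusters and has total cost at most $k$. Its stored networks, together with minimum spanning trees of the clusters, form a connected graph. This graph contains a $\Lambda$-network on $P$ with at most $k$ Steiner nodes.

For $\Lambda^*$ a feasible family exists. Theorem 4.1 gives an $r$-restricted $\Lambda^*$-network with at most $k$ Steiner nodes. Take each of its full components that meets at least two clusters, and let $A$ be the set of those clusters. Deleting all but one of its terminals in each cluster shows that $\operatorname{cost}(A)$ is at most its number of Steiner nodes. These sets $A$ connect all the clusters.

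*(c) The algorithms.* Let $Q$ be the set of terminals of all stored networks. By (b), it is a $(\sqrt2+\varepsilon)$-selection. Each trial value contributes at most $r(mk+1)^r$ terminals, which proves statement 1.

For statement 2, fix a trial value. Form a digraph on the at most $2^{mk}$ sets $U$ of clusters, with an arc of length $\operatorname{cost}(A)$ from $U$ to $U\cup A$ whenever $A\cap U\ne\emptyset$. A shortest path from one cluster to the set of all clusters gives a cheapest connected family. Use the smallest trial value for which this family is feasible. It is at most $\Lambda^*$. Rounding each Steiner node to a rational point within $\varepsilon e_1/(10(k+1))$ lengthens an edge by at most $0.2\,\varepsilon L^\star_{\le k}$. ∎

**Remark 5.2.** The formulations of Braun et al. [2026] use exactly $k$ Steiner points, none of them a leaf. Add to $Q$ the two ends of one minimum spanning tree edge, so that unused Steiner points can always be inserted by subdivision. All candidate edges between Steiner points and $P\setminus Q$ can then be deleted. This leaves $k|Q|+\binom k2$ Steiner-incident edges and raises the optimal value by a factor of at most $\sqrt2+\varepsilon$.

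## 6 Optimality of the factor and of the exponents

All the lower bounds come from one construction. Let $S_1,\dots,S_M$ be subsets of $\{1,\dots,n\}$ of size at most $\ell$, and let $k\le n$. Let $f_0,\dots,f_{n+1}$ be the standard basis of $\mathbb{R}^{n+2}$, and put $H:=2(n+1)$.

For $i=0,\dots,n$, the *comb* $P_i$ consists of the following points, where $\theta$ ranges over multiples of $\frac12$:

- a *spine* $\{Hf_i+\theta f_{n+1}:H\le\theta\le MH\}$;
- for each $j$ with $i\in S_j\cup\{0\}$, a *tooth of index $j$*, namely $\{\theta f_i+jHf_{n+1}:1\le\theta\le H\}$.

The instance has terminal set $P:=\bigcup_iP_i$ and budget $k$. Its size is polynomial in $n$ and $M$.

**Lemma 6.1.**

1. *If at most $k$ of the sets cover $\{1,\dots,n\}$, then $L^\star_{\le k}\le\sqrt2/\lambda_\ell$.*
2. *Suppose that a network on $P$ has at most $k$ Steiner nodes and all edges shorter than $\sqrt2$. Then there is a cover by at most $k$ sets $S_j$ such that, for each of them, a tooth of index $j$ contains a terminal adjacent to a Steiner node.*

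*Proof.* (1) Each comb is connected by edges of length $\frac12$. For each $S_j$ in the cover, join the tips $f_i+jHf_{n+1}$, $i\in S_j\cup\{0\}$, to their centroid. These edges have length at most $\sqrt{\ell/(\ell+1)}=\sqrt2/\lambda_\ell$, and they connect every comb to $P_0$.

(2) Points of different combs are at distance at least $\sqrt2$. They are at distance at least $H$ unless they lie on teeth with the same index.

A full component that meets two combs therefore contains a Steiner node, so there are at most $k$ such components. Any two terminals of one of them are at distance less than $\sqrt2(k+1)<H$. Hence all its terminals lie on teeth with a single index $j$, and it meets $P_i$ only if $i\in S_j\cup\{0\}$. Every comb meets such a component, so their indices give the cover. ∎

We use three known lower bounds.

- Set Cover, parameterized by the number $k$ of chosen sets, is W[2]-hard [Downey and Fellows, 1999].
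- For $\ell\ge3$ and $\eta>0$, Perfect $\ell$-Dimensional Matching on $\ell k$ vertices has no kernel with $O(k^{\ell-\eta})$ hyperedges unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ [Dell and Marx, 2018, Theorem 1.2].
- Under the Exponential Time Hypothesis (ETH), there is $c_0>0$ such that Exact Cover by 3-Sets on $n$ elements cannot be solved in time $O(2^{c_0n})$. This is a standard consequence of the sparsification lemma [Impagliazzo, Paturi and Zane, 2001].

**Theorem 6.2.** *Let the dimension be part of the input.*

1. *Unless $\mathsf{FPT}=\mathsf{W[2]}$, for no computable $\varphi$ can a $\sqrt2$-approximate network, or a $\sqrt2$-selection of size at most $\varphi(k)$, be computed in time $\varphi(k)|I|^{O(1)}$.*
2. *Let $0<\varepsilon\le\frac16$, $\ell:=\lfloor2/(3\varepsilon)\rfloor$ and $\eta>0$. Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, no polynomial-time algorithm computes a $(\sqrt2+\varepsilon)$-selection of size $O(k^{\ell-\eta})$.*
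3. *Under ETH there is $c>0$ such that, for each fixed $0<\varepsilon\le\frac16$, no algorithm computes a $(\sqrt2+\varepsilon)$-approximate network in time $2^{ck/\varepsilon}|I|^{O(1)}$.*

*Proof.* For $1\le\mu<\lambda_\ell$, Lemma 6.1 has two consequences.

- A $\mu$-approximate network has all edges shorter than $\sqrt2$ exactly when a cover by at most $k$ sets exists.
- Given a $\mu$-selection $Q$, keep only the sets $S_j$ for which a tooth of index $j$ meets $Q$. The result is an equivalent covering instance with at most $|Q|$ sets.

For statement 1, take $\ell=n$ and $\mu=\sqrt2<\lambda_n$. An approximate network decides Set Cover directly. A selection leaves at most $\varphi(k)$ sets, whose subfamilies can be enumerated.

For the other two statements, note that $\varepsilon\le\frac16$ and $\ell\le2/(3\varepsilon)$ imply

$$(\sqrt2+\varepsilon)^2<2+3\varepsilon\le\lambda_\ell^2 .$$

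When $n=\ell k$, a cover by $k$ sets of size $\ell$ is a perfect matching. A selection as in statement 2 would thus give a kernel with $O(k^{\ell-\eta})$ hyperedges.

For statement 3, let $b:=\lfloor2/(9\varepsilon)\rfloor\ge1$ and $\ell:=3b$, so that $1/(3\varepsilon)\le\ell\le2/(3\varepsilon)$. Given an instance of Exact Cover by 3-Sets, add fewer than $b$ disjoint triples on new elements to make $n$ divisible by $\ell$. Let the sets $S_j$ be all unions of $b$ triples, and put $k:=n/\ell\le3\varepsilon n$.

For fixed $\varepsilon$ this instance has polynomial size, and it has a cover by $k$ sets exactly when the original has an exact cover. With $c:=c_0/4$, the algorithm would decide it in time $2^{3c_0n/4}n^{O(1)}$, contradicting ETH. ∎

## 7 Conclusion

For the EBSTP in unbounded dimension, $\sqrt2$ is the threshold for three properties at once: bounded full components, a number of Steiner-incident candidate edges that depends on $k$ alone, and fixed-parameter approximability. At the factor $\sqrt2+\varepsilon$, the corresponding bounds are:

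1. $\Theta(1/\varepsilon)$ terminals per full component;
2. $k^{\Theta(1/\varepsilon)}$ terminals that may be adjacent to Steiner points;
3. $2^{\Theta(k/\varepsilon)}$ time, up to a polynomial factor.

The first is unconditional, and the lower bounds in the other two rest on the assumptions of Theorem 6.2. The algorithms are not practical as they stand, because $C$ comes from a compactness argument and is very large.

Three questions remain open.

- Is the lower bound $\rho_r\ge\sqrt{2r/(r-1)}$ of Proposition 3.1 an equality? This would remove the constant $C$.
- What is the limiting loss of restricted trees in a fixed dimension? For $d\ge3$ our results place it between $1.07$ and $\sqrt2$. In the plane we do not know whether it exceeds $1$.
- What is the best ratio achievable in polynomial time? Our results determine the threshold only when the time may grow arbitrarily with $k$.
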